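# Nested Monotony of Random Linear Operators: Existence of an Order and Least Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong nested monotony, introduced by Cohen and Chaplais (Ref. 1), depends on how the variables are grouped into levels and on how these levels are ordered. We ask how often a suitable choice exists and how many levels it requires. We consider unconstrained linear problems whose $n\times n$ matrix has independent standard Gaussian entries. A positive determinant is obviously necessary. We prove that, with probability tending to one, it is also sufficient, and that the least number of levels then lies between $n/(4\log_2n+8)$ and $Cn/\log n$, where $C$ is an absolute constant. Consequently, outside a set of matrices of vanishing probability, the gradient algorithm converges for some positive steplengths, one per variable, if and only if the operator is nested monotone in some order.

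**Key Words.** Nested monotony, variational inequalities, decomposition, time scales, random matrices, diagonal stabilization.

## 1. Introduction

For variational inequalities over a product of spaces, Cohen and Chaplais (Ref. 1) replaced strong monotony by a weaker requirement: each component of the operator must be strongly monotone once the inner components have been solved. Their examples show that the property may be gained or lost by changing the decomposition or its order. They also suggest that it is close to necessary for the convergence of gradient-like algorithms, and they verify this for $2\times2$ matrices.

It is then natural to ask how large the class of nested monotone operators becomes when the decomposition and the order may be chosen. One also wants few levels, since each of them calls for its own time scale. We answer both questions for Gaussian matrices. Such a matrix is monotone with probability at most $2^{-n(n-1)/4}$, and it is nested monotone in a prescribed order with probability at most $2^{-n}$. We show that it is nested monotone in *some* order with probability tending to $1/2$, the only typical obstruction being the sign of the determinant. The least number of levels is of exact order $n/\log n$.

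With one variable per level, nested monotony means that there is a nested sequence of positive principal minors. Fisher and Fuller (Ref. 2) and Ballantine (Ref. 3) proved that such a sequence allows stabilization by a positive diagonal matrix. Its existence has been studied when only the signs or the zeros of the entries are prescribed (Refs. 4 and 5). Recent multiple-time-scale algorithms, such as that of Ref. 6, take the hierarchy as given. Work on the elimination of Gaussian matrices (Refs. 7 and 8) concerns the growth of the entries. We know of no earlier result on the existence of a positive sequence in a random matrix, or on the number of levels.

Our lower bound follows the counting argument for the chromatic number of a random graph (Ref. 9). Greedy coloring, however, does not give the upper bound. Each new level changes the operator seen by all the remaining variables, rejected variables must be examined again, and the last few variables leave almost no choice. Sections 4 and 5 deal with the first two difficulties and Section 6 with the third. We borrow the exposure of a Gaussian matrix along adaptively chosen directions from Ref. 10, and the idea of capturing a dominant subspace with Gaussian vectors from Ref. 11.

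## 2. Basic Notions and Main Result

**2.1. Levels and Depth.** Let $\Psi(u)=Mu-f$ on $\mathbf R^n$, with no constraints and no nonsmooth term. We write $[n]=\{1,\dots,n\}$, and $M_S$ for the principal submatrix indexed by $S$. A square matrix $A$, symmetric or not, is called *positive definite* if $\xi^TA\xi>0$ for all $\xi\ne0$.

Let $(J_1,\dots,J_N)$ be an ordered partition of $[n]$ into *levels*. We number them from the innermost one, in the order opposite to that of Ref. 1. The nested operator of a level $J$, preceded by levels with union $S$, has the matrix
$$\Omega=M_J-M_{JS}M_S^{-1}M_{SJ}.\tag{1}$$
Strong nested monotony means that the $N$ matrices (1) are positive definite.

**Definition 2.1.** The *depth* $\nu(M)$ is the least $N$ for which such a partition exists. It is $+\infty$ if there is none.

Thus, $\nu(M)=1$ is ordinary strong monotony. Since $\det M$ is the product of the determinants of the matrices (1), finite depth implies $\det M>0$.

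**Example 2.1.** The converse is false. The direct sum of two copies of $\begin{bmatrix}1&2\\2&1\end{bmatrix}$ has a positive determinant, but all its principal minors of order 3 are negative. Nested monotony passes to finer decompositions (Ref. 1, Proposition 4.3). Hence this matrix, and every nearby one, has infinite depth.

**2.2. Main Result.** From now on, $M$ has independent standard Gaussian entries. All its minors are almost surely nonzero, and $\mathbf P(\det M>0)=1/2$.

**Theorem 2.1.** There is an absolute constant $C$ such that, as $n\to\infty$,
$$\mathbf P\left(\frac n{4\log_2n+8}\le\nu(M)\le\frac{Cn}{\log n}\ \Big|\ \det M>0\right)\to1 .$$

With a quadratic auxiliary functional and one steplength per variable, the algorithm of Ref. 1 reads
$$u^{k+1}=u^k-D(Mu^k-f),\qquad D\text{ diagonal and positive}.\tag{2}$$

**Corollary 2.1.** With probability tending to one, the following statements are equivalent:

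(i) $\det M>0$;

(ii) $\Psi$ is strongly nested monotone for some ordered partition;

(iii) for some $D$, algorithm (2) converges from every initial point;

(iv) the same holds for some $D$ with at most $Cn/\log n$ distinct diagonal entries.

**Proof.** Under (iii), the eigenvalues of $DM$ have positive real parts, so (i) holds. Also, (ii) implies (i), and (iv) implies (iii). By Theorem 2.1, it suffices to show that $\nu(M)$ distinct steplengths are enough. This is the argument of Ref. 2, applied to blocks.

Suppose that $D'M_S$ has its spectrum in the open right half-plane, and let $A_\epsilon=\operatorname{diag}(D',\epsilon I)M_{S\cup J}$. As $\epsilon\to0$, $|S|$ eigenvalues of $A_\epsilon$ tend to those of $D'M_S$. Moreover,
$$\epsilon^{-|J|}\det(A_\epsilon-\epsilon zI)\to\det(D'M_S)\det(\Omega-zI),$$
so that the others, divided by $\epsilon$, tend to those of $\Omega$. All have positive real parts for small $\epsilon>0$. Proceed level by level, and finally multiply $D$ by a small positive number. □

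**2.3. Probabilistic Tools.** Unless otherwise stated, $c$ and $C$ denote positive absolute constants that may change from line to line. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_E$ for the orthogonal projection on $E$. A centered vector $\zeta$ is called *subgaussian* if $\mathbf Ee^{\langle\zeta,y\rangle}\le e^{C\|y\|^2}$ for all $y$.

We need three standard estimates. The first two follow from a net of the sphere and scalar tail bounds, and the third is Gaussian concentration (see Ref. 12).

(S1) If $\Gamma$ is a standard Gaussian matrix with $a$ columns and $H$ is symmetric, then
$$\mathbf E\|\Gamma^TH\Gamma-(\operatorname{tr}H)I\|\le C(\sqrt a\|H\|_F+a\|H\|).$$

(S2) If each row of a $k\times k$ matrix is centered and subgaussian given the previous rows, then its norm is at most $C\sqrt k$ with probability at least $0.998$.

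(S3) If $g$ is a standard Gaussian vector, then $\mathbf P(\|Wg\|>\|W\|_F+r\|W\|)\le e^{-r^2/2}$.

## 3. Lower Bound on the Depth

**Lemma 3.1.** Let $A$ be an invertible $k\times k$ matrix, and let $O$ be a uniformly distributed orthogonal matrix. Then, $OA$ is positive definite with probability at most $2^{-k(k-1)/4}$.

**Proof.** By polar decomposition, we may take $A$ symmetric and positive definite. If $Oz=\lambda z$, then $z^*OAz=\lambda z^*Az$. Hence, the event requires $\operatorname{Re}\lambda>0$ for every eigenvalue of $O$, and in particular $\det O=1$.

Let $l=\lfloor k/2\rfloor$. By Weyl's formula (Ref. 13, Chapter 3), the cosines of the $l$ rotation angles of a uniform element of $SO(k)$ have a density on $[-1,1]^l$ proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_i(1-x_i)^{\theta}(1+x_i)^{-1/2}.$$
Here, $\theta=-1/2$ for even $k$ and $\theta=1/2$ for odd $k$. In the integral over $[0,1]^l$, substitute $x_i=(1+y_i)/2$ and use $1+x_i\ge1+y_i$. The result is at most $2^{-l^2-\theta l}=2^{-k(k-1)/4}$ times the integral over $[-1,1]^l$. □

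**Proposition 3.1.** One has $\mathbf P\big(\nu(M)\le n/(4\log_2n+8)\big)\le2^{-3n/4}$.

**Proof.** Fix an ordered partition with level sizes $k_1,\dots,k_N$. Multiply the rows of each level by an independent uniform orthogonal matrix. This preserves the law of $M$, and it multiplies each matrix (1) on the left by the corresponding factor. By Lemma 3.1, the partition is suitable with probability at most
$$2^{-\sum_jk_j(k_j-1)/4}\le2^{-(n^2/N-n)/4}.$$
There are at most $n!\,2^n\le2^{n\log_2n+n}$ ordered partitions, and the union bound concludes. □

**Remark 3.1.** One may also renumber the equations independently of the unknowns, as in Example 4.2 of Ref. 1, and reverse their signs. This multiplies the number of choices by $n!\,2^n$. The same proof shows that, with probability tending to one, $n/(8\log_2n+16)$ levels are still needed.

## 4. An Algorithm for Selecting the Levels

This section and the next prove the following statement.

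**Proposition 4.1.** There is an absolute constant $C_0$ with the following property. For every $\epsilon>0$, there is an integer $w$ such that, for all large $n$, with probability at least $1-\epsilon$, some set $S$ satisfies
$$[n-2w]\subset S\subset[n],\qquad\nu(M_S)\le C_0n/\log n .$$

**4.1. New Notations.** Let $b_i$ be the $i$th row of $M$, regarded as a vector. Given $S$, let $W$ be the $n\times|S|$ matrix obtained by completing $M_S^{-1}$ with zero rows. Set
$$\Theta=1+\|W\|_F^2,\qquad x(S,i)=e_i-WM_{S,i}\quad(i\notin S).$$
The vector $x(S,i)$ is supported on $S\cup\{i\}$ and is orthogonal to the rows indexed by $S$. If $B$ has rows $b_i$ and $X$ has columns $x(S,i)$, for $i\in J$, then (1) reads $\Omega=BX$. Our aim is to select rows such that $B$ behaves like a large multiple of $X^T$.

We use absolute constants $C_1$, $\Lambda\ge4(C_1+3)$, and $\delta\le1/20$, to be fixed below. Afterwards, $w$ is taken large, and then $n$. Set $K=\lfloor\delta\log n/(8\Lambda^2)\rfloor$. Each level has a *capacity* $k$ and a *strength* $\beta$, given in Table 1. In all cases, $\beta\ge\Lambda\sqrt k$.

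Table 1. Types of levels.

| Type | Capacity $k$ | Strength $\beta$ |
|---|---|---|
| single | $1$ | $\Lambda$ |
| short | $\lfloor K^{1/6}\rfloor$ | $K^{1/3}$ |
| long | $K$ | $\Lambda\sqrt K$ |

**4.2. Algorithm.** At any moment, the accepted indices form closed levels, with union $S$, and one open level $J$, which may be empty. Initially, $S=J=\emptyset$ and the open level is short. The row of an accepted index $j$ is read entirely, and its *target* $t_j$, defined below, is recorded.

**Algorithm 4.1.**

(i) *Schedule.* For $i\le n-w$, set $m=n-i$ and $p_i=m^{-\delta}$. Index $i$ is tested at times $i+a\lceil m^{3/4}\rceil$, $a=0,1,\dots$, until it is accepted. Simultaneous tests are performed by increasing index. The algorithm stops after time $n-w$.

(ii) *Target.* To test $i$, let $X$ have columns $x(S,j)$, $j\in J\cup\{i\}$, and let the columns of $Q$ be an orthonormal basis of its range. Let $\Delta_J$ have rows $b_j-t_j$, $j\in J$. With the parameters of the open level, we say that $i$ *fits* if
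$$\sigma_{\min}(X)\ge\tfrac12\sqrt\Theta,\qquad\beta\|x(S,i)\|\le2\Lambda\sqrt{K\Theta},\qquad\|\Delta_JQ\|\le C_1\sqrt k.\tag{3}$$
In this case, set $E=\operatorname{range}X$ and $t=\beta x(S,i)/\sqrt\Theta$. Otherwise, set $x=x(S\cup J,i)$, $E=\mathbf Rx$, $t=\Lambda x/\|x\|$, and use $k=1$ in (iii).

(iii) *Test.* Let $V$ be the sum of the spaces $E$ used in the earlier tests of $i$, and let $E'=P_{V^\perp}E$. Let $\mathcal N$ be the standard Gaussian law on $E'$. Let $\pi$ be the law of $P_{V^\perp}t+z$, where $z$ has law $\mathcal N$ conditioned on $\|z\|\le2\sqrt k$. Accept $i$ with probability $p_i\,(d\pi/d\mathcal N)(P_{E'}b_i)$.

(iv) *Update.* A rejection changes no level. If $i$ is accepted and fits, it joins $J$, which is closed if it is then full. If $i$ is accepted and does not fit, $J$ is closed (or discarded, if empty), and $\{i\}$ is closed after it as a single level. Either kind of closure ends a *stage*. The open levels of successive stages are alternately short and long.

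(v) *Final phase.* Once time $n-\sqrt n$ has passed, $J$ is closed, and every later candidate is declared not to fit.

Step (iii) is legitimate. Since $\dim E'\le k$, the conditioning event has probability at least $3/4$, and so
$$d\pi/d\mathcal N\le\tfrac43\exp(\|t\|^2/2+2\sqrt k\|t\|).$$
If $i$ fits, this is at most $n^{\delta/2}\le m^\delta$. Otherwise, it is at most a constant, hence at most $w^\delta$. Note also that $k$ and $\|t\|$ are at most $\log(n-i)$ in every test, of any index, performed at time $i$ or later.

**4.3. Law of the Accepted Rows.** Earlier tests of $i$ have used only $P_Vb_i$. Therefore, $P_{E'}b_i$ has law $\mathcal N$ given the whole past, and the test succeeds with conditional probability exactly $p_i$. The outcomes are thus independent coins, which we may regard as tossed in advance. The tested component has law $\pi$ after a success, and law $(\mathcal N-p_i\pi)/(1-p_i)$ after a failure. Its value is not used again until $i$ is accepted.

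We call the coins *regular* if the following holds for every $i\le n-w$. There is a success among the first $m^{3\delta/2}$ coins of $i$, and at least $\sqrt m$ indices are accepted between any two consecutive tests of $i$.

Between two such tests, about $m^{3/4}$ indices take their first test, each with success probability at least $m^{-\delta}$. By Chernoff's bound, the coins are regular except with probability $C\sum_{m\ge w}\exp(-m^{\delta/3})$, which tends to zero as $w\to\infty$.

For regular coins, index $i$ is accepted by time $n-m/2$, unless the algorithm has stopped. Hence, all of $[n-2w]$ is accepted, and the final phase creates at most $2\sqrt n$ levels.

**From now on, we condition on regular coins.** They determine the order of acceptance $v_1,v_2,\dots$. Let $\mathcal F_s$ be generated by the rows $v_1,\dots,v_s$. Let $\mathcal G_s\subset\mathcal F_s$ be generated by the principal submatrix with these indices.

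**Lemma 4.1.** (i) Let $i=v_s$, and let $t,V$ refer to its last test. Given $\mathcal F_{s-1}$, one has
$$b_i=t-P_Vt+\mu_i+\zeta_i,\qquad\|\mu_i\|\le1,$$
where $\mu_i$ is fixed and $\zeta_i$ is centered and subgaussian, with variance at least $c$ in every direction.

(ii) The test spaces, targets, and levels of $v_1,\dots,v_s$ are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the other entries of these $s$ rows are independent standard Gaussians.

**Proof.** Given $\mathcal F_{s-1}$, the row $b_i$ is a sum of independent components in orthogonal subspaces: one for each test, and a standard Gaussian remainder. Each component has a density at most twice that of a translated standard Gaussian. This yields both the subgaussian bound and the lower bound on the variance.

The last tested component has mean $t-P_Vt$. Each rejected component has a mean of norm at most $2p_i\log m$. These means are orthogonal, so that $\|\mu_i\|\le2m^{-\delta/4}\log m\le1$.

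For (ii), all test spaces of $v_s$ are supported on $\{v_1,\dots,v_s\}$. By induction, they and the targets are determined by the corresponding submatrix. The joint density of the first $s$ rows is therefore a function of this submatrix times the standard Gaussian density of the other entries. □

We say that an *accident* occurs at the acceptance of $i$ if, in its last test,
$$\|P_EP_V\|\,(\|P_Vb_i\|+\|t\|)>1 .$$
The next lemma shows that earlier rejections are forgotten.

**Lemma 4.2.** If $\delta$ is a small enough absolute constant, the probability of any accident tends to zero as $w\to\infty$, uniformly for large $n$.

**Proof.** Let $i=v_s$ and $m=n-i$. We may assume $V\neq\{0\}$. For $d\le\sqrt m$, let $F_d$ be the space of vectors supported on $\{v_1,\dots,v_s\}$ and orthogonal to the rows $v_1,\dots,v_{s-d}$. It has dimension $d$, and it contains $E$ when $d\ge\log m$. By regularity, $V$ is $\mathcal F_{s-d}$-measurable.

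Let $u$ belong to an orthonormal basis of $V$ chosen at the previous test of $i$. Let $\hat u$ be the unit vector along $P_{F_d}u$, and let $b$ be the row $v_{s-d+1}$. Then,
$$\|P_{F_{d-1}}u\|^2=\|P_{F_d}u\|^2\left(1-\frac{\langle\hat u,b\rangle^2}{\|P_{F_d}b\|^2}\right).\tag{4}$$

Condition on $\mathcal F_{s-d}$, with $m^{1/4}\le d\le\sqrt m$. By Lemma 4.1 and the Paley–Zygmund inequality, applied to the difference of two independent copies, $|\langle\hat u,b\rangle|\ge c$ with probability at least $c$. The mean of $b$ has norm at most $1+\log m$, so that $\mathbf E\|P_{F_d}b\|^2\le Cd$. By Markov's inequality, the last factor of (4) is thus at most $1-c/d$ with conditional probability at least $c$. It never exceeds one.

By Azuma's inequality, each dyadic range of $d$ reduces the norm by a fixed factor, except with probability $\exp(-cm^{1/4})$. There are at least $c\log m$ such ranges. Hence, $\|P_Eu\|\le m^{-c_0}$ except with probability $\exp(-m^{1/5})$, where $c_0$ is absolute and does not depend on $\delta$ or $\Lambda$.

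Since $\dim V\le m^{2\delta}$, we obtain $\|P_EP_V\|\le m^{\delta-c_0}$, except with probability $m\exp(-m^{1/5})$. The subgaussian bound gives $\|P_Vb_i\|\le m^{2\delta}$, except with probability $\exp(-m^{2\delta})$. Take $\delta=\min(1/20,c_0/4)$ and sum over $m\ge w$. □

In the absence of an accident at $i$, we have
$$\|P_E(b_i-t)\|\le3\sqrt k,\qquad\|b_i-t-\zeta_i\|\le2.\tag{5}$$
Indeed, $b_i-t$ is the sum of $P_V(b_i-t)$, of the vector $z$ of step (iii), and of a vector orthogonal to $E$. The second bound follows from $\|P_Vt\|=\|P_VP_Et\|\le1$.

## 5. Number of Levels Produced by the Algorithm

**5.1. Effect of One Level.** Consider a closed level $J$, preceded by $S$, with parameters $k,\beta$. Let $B,X,Q$ refer to the whole level, and let $W',\Theta'$ refer to $S\cup J$. Define its *gain* and its *loss* by
$$\gamma=\frac{\|Q^TW\|_F^2}{\Theta},\qquad\iota=\frac C{\beta^2}\Big(k+\sum_{i\in J}\frac{\|W^T\zeta_i\|^2}\Theta\Big),$$
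where $C$ is large enough in terms of $C_1$.

**Lemma 5.1.** If no accident occurs in $J$, then $BX$ is positive definite, and
$$W'=[(I-QQ^T)W,\ 0]+QY,\qquad\|Y\|_F^2\le\iota\Theta.\tag{6}$$
In particular, $(1-\gamma)\Theta\le\Theta'\le(1-\gamma+\iota)\Theta$.

**Proof.** Let $\Delta$ have rows $b_i-t_i$, $i\in J$. From (3) for the last index and from (5),
$$\|\Delta Q\|\le(C_1+3)\sqrt k\le\beta/4 .$$
For a short or long level, $B=\beta X^T/\sqrt\Theta+\Delta$ and $\sigma_{\min}(X)\ge\sqrt\Theta/2$. Hence,
$$\xi^TBX\xi\ge(\beta/4)\|X\xi\|\|\xi\|,\qquad\sigma_{\min}(BQ)\ge\beta/4 .$$
Both inequalities also hold for a single level, since $\Lambda-3\ge\Lambda/4$.

Block elimination gives $W'=[W-Q(BQ)^{-1}BW,\ Q(BQ)^{-1}]$. The targets lie in the range of $Q$, so this is (6) with
$$Y=(BQ)^{-1}[-\Delta(I-QQ^T)W,\ I].$$
Finally, $\|\Delta(I-QQ^T)W\|_F\le\|\Delta W\|_F+\|\Delta Q\|\|W\|_F$, and (5) gives the bound on $Y$. □

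**5.2. Effect of Two Stages.** A *cycle* is a short stage followed by a long one. It accepts at most $2K$ indices and creates at most four levels. A stage always ends with an acceptance, so it begins at a stopping time of $(\mathcal G_s)$.

The idea is that a level can be cut short only if a few singular values dominate $W$, and that $\Theta$ then tends to decrease. The short stage serves to remove the largest singular values.

**Lemma 5.2.** There are absolute constants $C_1$ and $\eta>0$, independent of $\Lambda$, such that the following holds for large $n$. Suppose that a cycle begins when $s$ indices have been accepted, and that at least $2K$ acceptances remain before the final phase. Given $\mathcal G_s$, with probability at least $1/200$, one of the following occurs during the cycle:

(a) a level has gain at least $\eta$;

(b) the long level is full;

(c) there is an accident.

**Proof.** Consider one stage of capacity $k$, and condition on $\mathcal G$ at its beginning. Let $x_1,\dots,x_k$ be the vectors $x(S,i)$ of the next $k$ accepted indices. By Lemma 4.1(ii), each $x_a$ is a new coordinate vector minus $Wg_a$, where the $g_a$ are independent standard Gaussian vectors.

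Let $X_a=[x_1,\dots,x_a]$, and let $Q_a$ be its Gram–Schmidt basis. Set
$$H=W^TW/\Theta,\qquad W_a=(I-Q_aQ_a^T)W,\qquad H_a=W_a^TW_a/\Theta,\qquad\gamma_a=\operatorname{tr}(H-H_a).$$
The matrices $H_a$ decrease with $a$, and $\operatorname{tr}H=1-1/\Theta$.

*Step 1: Gain from one index.* One Gram–Schmidt step gives
$$\gamma_{a+1}-\gamma_a=\frac{\Theta\|H_ag_{a+1}\|^2}{1+\|W_ag_{a+1}\|^2}.$$
By the Paley–Zygmund inequality, $\|H_ag_{a+1}\|^2\ge\|H_a\|_F^2/2$ with conditional probability at least $1/12$. The denominator exceeds $24\Theta$ with conditional probability at most $1/24$. Thus, with conditional probability at least $1/24$,
$$\gamma_{a+1}-\gamma_a\ge\|H_a\|_F^2/48.\tag{7}$$

*Step 2: How many indices fit.* Let $h$ be the least integer such that the $h$ largest eigenvalues of $H$ add up to at least $1/2$, with $h=\infty$ if there is none. For a large absolute constant $L$, set $a^*=\min(k,\lceil h/L\rceil)$. Assume that
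$$\text{the stage is short,}\quad\text{or}\quad\|H\|\le K^{-1/20}.\tag{8}$$
We claim that, if $a^*\ge2$, then with probability at least $0.99$ either the first $a^*$ indices fit or an accident occurs in the stage. We check the three conditions of (3).

If $h=\infty$, then $\Theta<2$, and the first condition follows from $X_a^TX_a\succeq I$. Otherwise, $a^*\le2h/L$. Let $H^\circ$ be $H$ with its $h-1$ largest eigenvalues set to zero. Then,
$$1/\Theta+\operatorname{tr}H^\circ>1/2,\qquad\|H^\circ\|_F^2\le\|H^\circ\|\le1/h .$$
With $\Gamma=[g_1,\dots,g_{a^*}]$, we have $X_{a^*}^TX_{a^*}/\Theta\succeq I/\Theta+\Gamma^TH^\circ\Gamma$. By (S1), for $L$ large, the first condition holds for $X_{a^*}$ with probability at least $0.998$. It then holds for all $X_a$ with $a\le a^*$.

Since $\mathbf E\|x_a\|^2=\Theta$, the second condition fails somewhere in a short stage with probability at most $kK^{-1/3}=o(1)$. In a long stage, it reads $\|x_a\|\le2\sqrt\Theta$. By (8) and (S3), it fails with probability at most $K\exp(-K^{1/20}/8)=o(1)$.

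For the third condition, condition further on $\mathcal F$ at the beginning of the stage, which fixes $Q_k$. Apply (S2) to the matrix with rows $\zeta_i^TQ_k$, where $i$ runs over the next $k$ accepted indices. By (5), in the absence of an accident, each $\Delta_JQ$ differs from a submatrix of this matrix by at most $2\sqrt k$ in norm. This fixes $C_1$ and proves the claim.

*Step 3: The case $\lceil h/L\rceil\le k$.* As long as $\gamma_a<1/4$, the $h$ largest eigenvalues of $H_a$ add up to at least $1/4$. Hence, $\|H_a\|_F^2\ge1/(16h)$.

The expected proportion of the first $a^*$ steps that satisfy (7) is at least $1/24$. So this proportion is at least $1/48$ with probability at least $1/48$. In that event,
$$\gamma_{a^*}\ge\eta:=1/(16\cdot48^2L).$$
If the first $a^*$ indices fit, the first level of the stage has gain at least $\gamma_{a^*}$. If $a^*=1$, this is true whether the first index fits or not. Under (8), outcome (a) or (c) therefore has probability at least $1/48-0.01>0.01$.

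*Step 4: The case $\lceil h/L\rceil>k$.* Under (8), with probability at least $0.99$, the level is full or an accident occurs. For a long stage, this is (b) or (c).

For a short stage, (7) gives $1\ge\mathbf E\gamma_k\ge ck\,\mathbf E\|H_k\|^2$. Moreover, the expected loss of the short level is at most $Ck/\beta^2\le CK^{-1/2}$. With probability $1-o(1)$, we thus have $\|H_k\|\le k^{-1/3}$ and $\iota\le K^{-1/4}$.

If the level is full and neither (a) nor (c) occurs, Lemma 5.1 then gives $\Theta'\ge\Theta/2$ and
$$\|W'\|^2/\Theta'\le2(k^{-1/6}+K^{-1/8})^2\le K^{-1/20}.$$
So, with probability at least $0.98$, either (a) or (c) has occurred, or the long stage satisfies (8). In the latter case, Steps 3 and 4 applied to the long stage give (a), (b), or (c) with conditional probability at least $0.01$. □

**5.3. Proof of Proposition 4.1.** Let $R$ be the number of cycles begun before the final phase. By Lemma 5.2 and Azuma's inequality, with probability $1-o(1)$, at least $R/200-n^{2/3}$ of them satisfy (a), (b), or (c).

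All sums below run over the levels formed before the final phase. Given the previous rows, each term $\|W^T\zeta_i\|^2/\Theta$ has mean and variance at most $C$. Since $k/\beta^2\le\Lambda^{-2}$, Chebyshev's inequality for martingales gives, with probability $1-o(1)$,
$$\sum\iota\le CR/\Lambda^2+n^{2/3}.$$

Suppose that there is no accident. The quantity $\log\Theta$ starts from zero and is never negative. Lemma 5.1 therefore gives $\sum\gamma\le\sum\iota$. At most $\sum\gamma/\eta$ cycles satisfy (a), and at most $n/K$ satisfy (b). Hence,
$$R/200\le CR/(\eta\Lambda^2)+n/K+Cn^{2/3}.$$
Choose $\Lambda$ so large that $C/(\eta\Lambda^2)\le1/400$. Then, $R\le500n/K$ for large $n$.

The algorithm has produced at most $4R+2\sqrt n\le C_0n/\log n$ levels. By Lemma 5.1, all their matrices (1) are positive definite. Their union contains $[n-2w]$. Finally, take $w$ so large that irregular coins and accidents together have probability less than $\epsilon/2$. □

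## 6. Placing the Last Variables

Proposition 4.1 leaves a bounded number of indices unplaced, and greedy selection cannot be expected to finish with probability close to one. We compare the probabilities of complete success in consecutive dimensions instead. We no longer condition on coins.

For an integer $r$, let $\mathcal A$ be the random family of sets $S$ such that $\nu(M_S)\le|S|-r$. Its members have positive determinants. Adding a single level shows that
$$S\in\mathcal A,\quad\det M_{S\cup\{i\}}>0\quad\Longrightarrow\quad S\cup\{i\}\in\mathcal A.\tag{9}$$
Set $\rho_d=\mathbf P([d]\in\mathcal A)$, so that $\rho_d\le1/2$.

**Lemma 6.1.** For $d<n$,
$$\rho_{d+1}\ge\rho_d+2\,\mathbf P\big(\det M_{[d]}>0,\ [d]\notin\mathcal A,\ [d+1]\in\mathcal A\big)-d^{-1/2}.$$

**Proof.** Let $T=[d+1]$, and let $q$ be the proportion of indices $i\in T$ with $\det M_{T\setminus\{i\}}>0$. Reversing the signs of rows shows that the signs of these minors are centered and pairwise uncorrelated. Hence, $\mathbf E|q-1/2|\le1/(2\sqrt d)$. By exchangeability,
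$$\mathbf P(\det M_{[d]}>0,\ T\in\mathcal A)=\mathbf E[q\,\mathbf 1_{T\in\mathcal A}]\le\rho_{d+1}/2+1/(2\sqrt d).$$
Split the event on the left according to whether $[d]\in\mathcal A$. By (9), the part where $[d]\in\mathcal A$ has probability $\mathbf P([d]\in\mathcal A,\ \det M_T>0)$. Reversing the sign of row $d+1$ shows that this equals $\rho_d/2$. □

**Lemma 6.2.** Given $w$ and $\epsilon>0$, there is $\kappa>0$, independent of $d$ and $n$, with the following property. Outside an event of probability $\epsilon$ determined by the first $d$ rows, consider any $S$ with $[d-2w]\subset S\subset[d]$, and write $[d]\setminus S=\{i_1<\dots<i_l\}$. Given the first $d$ rows, the minors indexed by
$$S_a=S\cup\{d+1,i_1,\dots,i_a\},\qquad a=0,\dots,l,$$
are all positive with probability at least $\kappa$.

**Proof.** There are only $4^w$ sets $S$, so we may fix one. Expansion along row $d+1$ gives $\det M_{S_a}=\langle b_{d+1},y_a\rangle$, where $y_a$ depends only on the first $d$ rows.

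Let $F_a$ be the space of vectors supported on $S_a$ and orthogonal to the rows indexed by $S$. These spaces increase, and $\dim F_a=a+1$. The vector $y_a$ spans the line of $F_a$ orthogonal to $b_{i_1},\dots,b_{i_a}$. Given the rows indexed by $S$, this line is uniformly distributed in $F_a$. For $a\ge1$, the distance from $y_a/\|y_a\|$ to $F_{a-1}$ therefore has the law of the absolute value of a coordinate on the unit sphere of $\mathbf R^{a+1}$.

It follows that, with probability at least $1-\epsilon4^{-w}$, the Gram determinant of the unit vectors $y_a/\|y_a\|$ exceeds a positive number depending only on $w$ and $\epsilon$. By compactness, the Gaussian measure of the cone $\{b:\langle b,y_a\rangle>0\text{ for all }a\}$ is then bounded below by such a number as well. □

**Proof of Theorem 2.1.** The lower bound is Proposition 3.1. For the upper bound, fix $\alpha>0$. Take $w$ from Proposition 4.1 and $\kappa$ from Lemma 6.2, both with $\epsilon=\alpha/4$. Set
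$$\ell=\lceil1/(\alpha\kappa)\rceil,\qquad r=n-\ell-2w-\lceil C_0n/\log n\rceil .$$
Let $n-\ell\le d<n$. The set given by Proposition 4.1 for $M_{[d]}$ belongs to $\mathcal A$.

Suppose that $\rho_d\le1/2-\alpha$. Then, with probability at least $\alpha/2$, the following hold together:

- $\det M_{[d]}>0$ and $[d]\notin\mathcal A$;
- some $S\in\mathcal A$ satisfies $[d-2w]\subset S\subset[d]$;
- the conclusion of Lemma 6.2 holds.

This event is determined by the first $d$ rows. On it, (9) gives $[d+1]\in\mathcal A$ with conditional probability at least $\kappa$. By Lemma 6.1,
$$\rho_{d+1}\ge\rho_d+\alpha\kappa-d^{-1/2}.$$
For large $n$, this cannot hold for all $\ell$ values of $d$, since $\rho_n\le1/2$. Hence, $\rho_d>1/2-\alpha$ for one of them. Lemma 6.1 then gives $\rho_n\ge1/2-\alpha-o(1)$.

Now, $[n]\in\mathcal A$ means $\nu(M)\le n-r$, and $n-r\le2C_0n/\log n$ for large $n$. Since $\alpha$ is arbitrary and $C_0$ does not depend on it,
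$$\mathbf P\big(\nu(M)\le2C_0n/\log n\big)\to1/2 .$$
This event is contained in $\{\det M>0\}$, which has probability $1/2$. □

## 7. Final Comments and Conclusions

For large Gaussian linear systems, the freedom to choose the order turns nested monotony from an exponentially rare property into one that almost coincides with $\det M>0$. Corollary 2.1 extends to this setting the equivalence between convergence and nested monotony that Ref. 1 observed in dimension two. The price is a number of levels of order $n/\log n$. By Remark 3.1, renumbering the equations or reversing their signs can save only a constant factor.

The results have limits. The proofs use rotation invariance, so other distributions of the entries are not covered, nor are constraints. The lower bound concerns the depth; we do not claim that every convergent choice of $D$ in (2) has that many distinct entries. Algorithm 4.1 places all but a bounded number of variables explicitly, whereas Section 6 proves only that a complete order exists. Finally, we do not know whether $\nu(M)\log n/n$, conditioned on $\det M>0$, converges to a constant.
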